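# Copula Invariance over Multiple Time Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional difference-in-differences methods often assume that treated and never-treated units share the distribution of outcome changes and the copula between changes and initial levels. I ask whether this assumption carries over from short periods to long ones, and what it implies when it is imposed repeatedly. Its one-period version identifies the counterfactual distribution through a recursion, not through the long-difference formula proposed for staggered designs. For Markov outcomes, under regularity conditions, that formula is valid for all baseline distributions if and only if never-treated outcomes follow a random walk. Under mean reversion, it makes an ineffective policy appear to improve the distribution in the sense of second-order stochastic dominance. The assumption also restricts marginal distributions: with stationary never-treated outcomes and some rank mobility, it forces every cohort to converge to a location shift of the never-treated group. In a two-way fixed effects model with independent shocks, it holds only if the distributions of the fixed effects are translates. Finally, I bound the error of a recursive estimator uniformly over the horizon.

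## 1 Introduction

Policies are often evaluated several periods after they are adopted. For average effects, it does not matter whether parallel trends is assumed for consecutive periods or for the whole interval since adoption, because mean changes add up. Researchers move between the two versions freely (Callaway and Sant'Anna, 2021; Bellégo et al., 2025).

Distributional effects require more. Equal distributions of outcome changes only partially identify the counterfactual distribution (Fan and Yu, 2012). Callaway and Li (2019) obtain point identification by holding fixed over time the copula between changes and initial levels. Callaway et al. (2018) hold it fixed across groups, an assumption known as *copula invariance*. Li and Lin (2024) and Ciaccio (2025) extend the second approach to staggered adoption.

Ciaccio (2025) states the assumptions for one-period changes, but expresses the counterfactual in terms of the long difference since the last untreated period. This raises a question: **can copula invariance hold at two horizons at once, and what does a researcher accept by imposing it in every period?** I give four answers.

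First, the one-period assumptions identify the counterfactual at every horizon, through a recursion (Theorem 1). They do not imply the long-difference formula.

Second, I characterize the never-treated processes for which the formula is right for every baseline distribution of the treated cohort (Theorem 2). Among Markov processes, only random walks qualify. Failure is also typical: under mean reversion, a line segment of baseline distributions contains at most two for which the formula is right (Proposition 1).

Third, the error has a known direction. With mean-reverting Markov outcomes and positive persistence, the formula returns a mean-preserving spread of the true counterfactual (Theorem 3). A policy with no effect then appears to reduce inequality, unless the two groups initially differ only in location.

Fourth, the assumptions force the shapes of the two distributions together (Theorem 4). The gap between their quantile functions decreases in convex order each period. Under stationarity it converges to a constant, provided that some units cross each quantile. It follows that copula invariance excludes two-way fixed effects (TWFE) models in which the fixed effects differ across groups in anything but location (Corollary 1).

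The closest work is Callaway et al. (2018), whose two-period theorem is one step of my recursion, and Ciaccio (2025). My results show that Theorem 1 of the latter does not hold beyond the first treated period under its stated assumptions, and that the conditions in its Example 1 are not sufficient. Its formula is valid if the assumptions are imposed directly on long differences. Theorems 2 and 3 show that this is a different model, generally incompatible with the one-period model. The TWFE restriction applies to both.

Recent work on distributional effects studies aggregation across cohorts once identification is granted (Hounyo, 2026), or replaces the identifying assumptions (Ishimaru, 2026; Schindl et al., 2026). I am not aware of earlier results on the compatibility of copula invariance across horizons.

The paper also draws on another literature. The recursion is a discrete-time relative of rank-based diffusions and scalar conservation laws. For those, Wasserstein contraction is known (Bolley et al., 2005; Jourdain and Reygner, 2013), and Jourdain and Reygner prove convergence to equilibrium. The weak inequality in Theorem 4(a) is the same rearrangement principle, and I claim no novelty for that principle. The additions here are the equality case for general jump distributions, the mobility condition, and the comparison across horizons.

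Section 2 contains the identification results and Section 3 the estimator. Section 4 gives numerical illustrations. Sections 5 and 6 discuss and conclude. Proofs are in Appendix A.

## 2 Identification

Write $q[Z]$ for the quantile function of $Z$, and $\mathcal Q$ for the set of integrable nondecreasing functions on $(0,1)$. The *rank* of a continuously distributed $Z$ is $F_Z(Z)$. Norms and integrals of functions on $(0,1)$ use Lebesgue measure, and equalities between such functions hold almost everywhere.

### 2.1 Setup

Fix a treated cohort $r$ and label its last pre-treatment period $0$. Let $Y_t$ be the untreated potential outcome of a never-treated unit, and $Y_t^r$ that of a unit in the cohort.

| | Outcome | Change | Rank | Quantile function |
|---|---|---|---|---|
| Never-treated | $Y_t$ | $\Delta_t=Y_t-Y_{t-1}$ | $U_t$ | $P_t$ |
| Cohort $r$ | $Y_t^r$ | $\Delta_t^r=Y_t^r-Y_{t-1}^r$ | $U_t^r$ | $Q_t$ |

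The quantile treatment effect on the treated, $QTT_t(\tau)$, is the cohort's observed $\tau$-quantile at time $t$ minus $Q_t(\tau)$. I call $Q_0$ the *baseline* and

$$g_t=Q_t-P_t$$

the *quantile gap*. The groups differ by a location shift exactly when $g_t$ is constant. Let $\bar g=\int g_0$.

I omit covariates. If the assumptions hold conditionally on covariates, the results of this section apply to the conditional distributions.

### 2.2 Identifying assumptions

**Assumption 1** (*Observability and Continuity*). The data identify $Q_0$ and the law of the never-treated path. In both groups, untreated outcomes and their one-period changes are integrable and continuously distributed.

**Assumption 2** (*Distributional Parallel Trends*). For each $t\ge1$, $\Delta_t^r$ and $\Delta_t$ have the same distribution.

**Assumption 3** (*Copula Invariance*). For each $t\ge1$, $(\Delta_t^r,Y_{t-1}^r)$ and $(\Delta_t,Y_{t-1})$ have the same copula.

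Assumptions 2 and 3 are the unconditional versions of Assumptions 4 and 5 in Ciaccio (2025). Under Assumption 1, they are jointly equivalent to

$$(U_{t-1}^r,\Delta_t^r)\overset d=(U_{t-1},\Delta_t).\tag{1}$$

Several results need a nondegeneracy condition. Consider a pair $(A,B)$ with ranks $(U,V)$.

- The pair is *regular* if it has a joint density, and each marginal density is positive almost everywhere on an interval and zero outside it.
- The pair is *mobile* if $\mathbb P(U\le a<V)>0$ for every $a\in(0,1)$.

**Assumption 4** (*Rank Mobility*). For all $0\le s<t$, the pair $(Y_s,Y_t)$ is regular and mobile.

In words, no quantile is a barrier that never-treated units cannot cross. The assumption concerns only observed outcomes. It holds whenever the pairs have positive densities on rectangles, bounded or not.

### 2.3 Identification of the counterfactual distribution

Define two maps on $\mathcal Q$:

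$$T_tQ=q\big[Q(U_{t-1})+\Delta_t\big],\qquad L_tQ=q\big[Q(U_0)+Y_t-Y_0\big].$$

Both are identified from the never-treated group, and $T_1=L_1$. The long-difference formula of Ciaccio (2025, Theorem 1) is $Q_t=L_tQ_0$.

**Theorem 1.** *Under Assumptions 1–3, the counterfactual is identified by*

$$Q_t=T_tT_{t-1}\cdots T_1Q_0.$$

*Equivalently,*

$$g_t=q\big[Y_t+g_{t-1}(U_{t-1})\big]-q[Y_t].\tag{2}$$

*Conversely, suppose each $(Y_{t-1},Y_t)$ has a joint density. Then every continuous distribution with finite mean is the baseline of some cohort satisfying Assumptions 1–3.*

The recursion recomputes a cohort member's rank each period. The long-difference formula matches that member to a never-treated unit once and follows the match thereafter. The two procedures can give different answers.

**Example 1.** Let $V$ be uniform on $(-1,1)$, and set

$$(Y_0,Y_1,Y_2)=(V,-V,-2V),\qquad (Y_0^r,Y_1^r,Y_2^r)=(4V,2V,3V).$$

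The changes are $(-2V,-V)$ and $(-2V,V)$, so Assumption 2 holds. In both groups, the first change is decreasing in the previous level and the second is increasing in it, so Assumption 3 holds. All levels and changes are uniform on bounded intervals. Yet $Q_2=q[3V]$, whereas $L_2Q_0=q[4V-3V]=q[V]$.

### 2.4 When long differences give the right answer

The next theorem shows that this failure does not depend on the deterministic paths in Example 1.

**Theorem 2.** *Let $H\ge2$. Suppose Assumption 4 holds and $\mathbb Ee^{c|Y_t|}<\infty$ for some $c>0$ and all $t\le H$. The following are equivalent.*

*(i) $Q_t=L_tQ_0$ for all $t\le H$, for every cohort that satisfies Assumptions 1–3 and whose baseline density is supported on a compact interval and bounded away from zero and infinity there.*

*(ii) For $t=2,\dots,H$,*

$$\Delta_t\perp Y_{t-1}\qquad\text{and}\qquad (Y_0,Y_t)\overset d=(Y_0,Y_{t-1}+\Delta_t^*),$$

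*where $\Delta_t^*$ is a copy of $\Delta_t$ independent of the whole path.*

*If the never-treated process is Markov, (ii) says that $\Delta_t$ is independent of $(Y_0,\dots,Y_{t-1})$ for $t=2,\dots,H$.*

Condition (ii) requires the copula in Assumption 3 to be the independence copula after the first step. Thus the long-difference formula follows from the one-period assumptions only when there is no further dependence to transfer between groups. There is a familiar analogue for means: difference-in-differences and lagged-outcome adjustment agree when the autoregressive coefficient is one (Ding and Li, 2019).

Theorem 2 concerns validity for all baselines. The next result shows that validity for a given baseline is exceptional. It does not require a Markov process.

**Proposition 1.** *Suppose $Y_0,Y_1,Y_2$ are continuously distributed and square integrable, $\Delta_1$ has a positive conditional density on $\mathbb R$ given $Y_0$, and $\mathbb E[\Delta_2\mid U_1=v]$ is strictly monotone in $v$. Let $Q,Q^\dagger\in\mathcal Q$ be square integrable, with $Q-Q^\dagger$ nonconstant. Then $L_2$ and $T_2T_1$ agree at no more than two points of the segment from $Q$ to $Q^\dagger$.*

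#### 2.4.1 Consequences for stochastic dominance rankings

Ciaccio (2025) recommends comparing observed and counterfactual distributions by stochastic dominance. For that purpose, the direction of the error matters.

**Theorem 3.** *Suppose Assumptions 1–4 hold, outcomes are square integrable, and the never-treated process is Markov. Suppose also:*

*(Mean reversion) For $t\ge2$, the law of $\Delta_t$ given $U_{t-1}=v$ is stochastically decreasing in $v$, with strictly decreasing mean.*

*(Persistence) For $t\ge3$, the law of $Y_t^r$ given $U_{t-1}^r=v$ is stochastically increasing in $v$.*

*Then, for every $t\ge2$, $L_tQ_0$ is a mean-preserving spread of $Q_t$. Its variance is strictly larger unless $g_0$ is constant.*

Suppose the policy does nothing and $g_0$ is not constant. At every $t\ge2$, the cohort's observed distribution then strictly second-order dominates the long-difference counterfactual. For positive outcomes, it also has a lower Gini coefficient. This happens whether the cohort starts out more or less dispersed than the never-treated group, and it does not vanish as the sample grows.

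**Example 2.** Let never-treated outcomes be a stationary Gaussian AR(1) process with coefficient $\theta\in[0,1)$. Both monotonicity conditions of Theorem 3 then hold for every square-integrable baseline, Gaussian or not. Appendix A verifies this.

### 2.5 Implications for the marginal distributions

On its own, Assumption 3 does not restrict marginal distributions. Combined with Assumption 2, it restricts them strongly.

**Theorem 4.** *Suppose Assumptions 1–3 hold.*

*(a) For every convex $\varphi$ and $t\ge1$,*

$$\int\varphi(g_t)\le\int\varphi(g_{t-1}).$$

*In particular, $\int g_t=\bar g$.*

*(b) Suppose $(Y_{t-1},Y_t)$ is regular and mobile, $\varphi$ is strictly convex, and the right-hand side is finite. Then the inequality is strict unless $g_{t-1}$ is constant.*

*(c) Suppose that, along some subsequence, the law of $(Y_{t-1}-\mathbb EY_{t-1},\,Y_t-\mathbb EY_t)$ converges in 1-Wasserstein distance to that of a regular and mobile pair. Then*

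$$\|Q_t-P_t-\bar g\|_1\to0\qquad\text{as }t\to\infty.$$

*(d) Suppose $B=\|g_0-\bar g\|_\infty<\infty$. Suppose there are $\kappa,\ell>0$ such that, for every $t$, the law of $(U_{t-1},Y_t)$ is at least $\kappa$ times the uniform law on $(0,1)\times I_t$, for some interval $I_t$ of length $\ell$. Then*

$$\|g_t-\bar g\|_1\le\Big(1-\frac{\kappa\ell}{\ell+4B}\Big)^t\,\|g_0-\bar g\|_1.$$

Under Assumption 4, part (c) covers every never-treated process that is stationary up to additive time effects. Ergodicity is not required, so permanent individual effects are allowed. Even then, the cohort's baseline affects its long-run counterfactual only through its mean.

Mobility cannot be dropped. If $\mathbb P(U_{t-1}\le a<U_t)=0$ for some $a\in(0,1)$ and all $t$, then (2) leaves the gap $\mathbf 1_{(a,1)}$ unchanged. For a stationary process with regular adjacent pairs, mobility is therefore necessary and sufficient for all cohorts to converge to a location shift.

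Part (b) has consequences with just two periods.

**Corollary 1.**

*(a) Suppose Assumptions 1–3 hold for $t=1$ and $(Y_0,Y_1)$ is regular and mobile. If $g_1=g_0$, then $g_0$ is constant. This applies in particular when both groups are stationary up to a common time effect.*

*(b) Let untreated outcomes in both groups be $\alpha_t+\eta+u_t$ for $t=0,1$, with all terms integrable. Suppose that $u_0$, $u_1$ and the pair $(\eta,\text{group})$ are mutually independent. Suppose $u_0$ has a positive density on $\mathbb R$, and the characteristic functions of $u_0$ and $u_1$ are nonzero on dense sets. Then Assumption 3 holds for $t=1$ if and only if the two group distributions of $\eta$ are translates.*

The model in (b) satisfies both conditions offered as sufficient in Example 1 of Ciaccio (2025), whatever the distributions of $\eta$. Those conditions are therefore not sufficient. The simulation designs in that paper vary only the location of $\eta$ across cohorts.

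The long-run error of the long-difference formula also has a simple expression.

**Corollary 2.** *Suppose Assumptions 1–4 hold, outcomes are square integrable, and $(Y_t-\mathbb EY_t)$ is strictly stationary and mixing. Then the variance of $L_tQ_0$ minus that of $Q_t$ converges to $\int(g_0-\bar g)^2$.*

## 3 Estimation

Suppose we observe $n$ i.i.d. never-treated paths and $m$ i.i.d. baseline outcomes from the cohort. Let $R_{it}\in\{1,\dots,n\}$ be the sample rank of never-treated unit $i$ at time $t$. For integrable $f$, write

$$\Pi f(j)=n\int_{(j-1)/n}^{j/n}f.$$

Let $\hat Q_0$ be the cohort's empirical quantile function. For $t\ge1$, let $\hat Q_t$ be the empirical quantile function of

$$\Pi\hat Q_{t-1}(R_{i,t-1})+\Delta_{it},\qquad i=1,\dots,n.$$

Each step adds the observed changes to the current quantiles and sorts the result. There is no tuning parameter, and $\int\hat Q_t$ is the usual difference-in-differences counterfactual mean.

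Sampling errors could accumulate along the recursion. Theorem 4 limits how much they do.

**Theorem 5.** *Suppose Assumptions 1–3 hold, and that $Y_0^r$ and each $Y_t$ are supported in intervals of length $K$. Then*

$$\mathbb E\|\hat Q_t-Q_t\|_1\le\frac{K}{2\sqrt m}+\frac K{\sqrt n}(1+4t).$$

*Under the condition of Theorem 4(d), with $\gamma=\kappa\ell/(\ell+8K)$,*

$$\sup_{t\ge1}\mathbb E\|\hat Q_t-Q_t\|_1\le\frac K{2\sqrt m}+\frac K{\sqrt n}\Big(1+\frac{6+2\log n}{\gamma}\Big).$$

These are upper bounds. I do not claim that the logarithm is necessary, and I do not develop confidence bands.

## 4 Numerical Illustrations

The values below are population quantities computed in closed form. In both designs the policy has no effect. Never-treated outcomes are standard normal with correlation $1/2$ between adjacent periods, and the cohort's baseline is normal with standard deviation $2$.

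*DGP 1.* Never-treated outcomes follow a Gaussian AR(1), and the cohort satisfies Assumptions 1–3. By Theorem 1, the cohort's standard deviation satisfies

$$\sigma_t^2=(\sigma_{t-1}-1/2)^2+3/4.$$

Up to location, the long-difference formula gives the law of $Y_t+Y_0$, which has variance $2+2^{1-t}$.

| Horizon | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| True standard deviation | 1.732 | 1.506 | 1.327 | 1.198 | 1.112 | 1 |
| Long-difference standard deviation | 1.732 | 1.581 | 1.500 | 1.458 | 1.436 | 1.414 |
| Spurious $QTT_t(0.9)$ | 0 | −0.096 | −0.221 | −0.333 | −0.415 | −0.531 |

At $\tau=0.1$ the signs are reversed. An event study would suggest redistribution from the top to the bottom that grows with exposure.

*DGP 2.* Outcomes follow a Gaussian TWFE model with i.i.d. shocks of variance $1/2$. The fixed effect has variance $1/2$ among the never-treated and $7/2$ in the cohort. The cohort's true standard deviation is always $2$, and Assumption 3 fails by Corollary 1.

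The long-difference formula returns standard deviation $\sqrt3$ at every horizon, giving a spurious $QTT_t(0.9)$ of $0.343$. The recursion returns the first row of the table, so its error grows to $1.282$. The recursion is the right formula under Assumptions 1–3, but it offers no protection when they fail.

## 5 Discussion

The length of the period is part of the copula invariance assumption. Under the conditions of Theorem 3, Assumptions 2 and 3 cannot hold for both annual and two-year changes unless the groups initially differ by a location shift. A placebo test at one frequency is therefore not evidence for the assumptions at another.

Theorem 4 suggests a diagnostic that uses only marginal distributions. Over any pre-treatment periods in which the assumptions are maintained, the quantile gap must shrink in convex order. Given regularity and mobility, a stable nonconstant gap contradicts them. Parallel pre-trends at every quantile, which might look reassuring, thus count against copula invariance whenever the groups differ in shape.

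For the same reason, the assumptions conflict with additive quantile parallel trends, the strongest restriction in the additive hierarchy of Schindl et al. (2026), except in the location-shift case. When differences in shape are thought to be permanent, the models of Athey and Imbens (2006) and Bonhomme and Sauder (2011) are natural alternatives. My results do not concern the copula stability assumption of Callaway and Li (2019).

## 6 Conclusion

Imposed period by period, distributional parallel trends and copula invariance identify the counterfactual distribution recursively. For Markov outcomes, a long difference can replace the recursion for all baselines only in the random-walk case. Under mean reversion, the replacement creates spurious reductions in inequality. With stationary and mobile never-treated outcomes, the assumptions also imply that differences in shape between groups would have disappeared without the policy. Researchers using them should judge whether that convergence is credible in their application.

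## References

Athey, S. and G. W. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74, 431–497.

Bellégo, C., D. Benatia and V. Dortet-Bernadet (2025). The chained difference-in-differences. *Journal of Econometrics*; arXiv:2301.01085.

Bolley, F., Y. Brenier and G. Loeper (2005). Contractive metrics for scalar conservation laws. *Journal of Hyperbolic Differential Equations* 2, 91–107.

Bonhomme, S. and U. Sauder (2011). Recovering distributions in difference-in-differences models: A comparison of selective and comprehensive schooling. *Review of Economics and Statistics* 93, 479–494.

Callaway, B. and T. Li (2019). Quantile treatment effects in difference in differences models with panel data. *Quantitative Economics* 10, 1579–1618.

Callaway, B., T. Li and T. Oka (2018). Quantile treatment effects in difference in differences models under dependence restrictions and with only two time periods. *Journal of Econometrics* 206, 395–413.

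Callaway, B. and P. H. C. Sant'Anna (2021). Difference-in-differences with multiple time periods. *Journal of Econometrics* 225, 200–230.

Cambanis, S., G. Simons and W. Stout (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36, 285–294.

Ciaccio, A. (2025). Distributional difference-in-differences with multiple time periods. arXiv:2408.01208, version of May 21, 2025.

Ding, P. and F. Li (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. *Political Analysis* 27, 605–615.

Fan, Y. and Z. Yu (2012). Partial identification of distributional and quantile treatment effects in difference-in-differences models. *Economics Letters* 115, 511–515.

Hounyo, U. (2026). Distributional difference-in-differences: Aggregation before or after quantile inversion? arXiv:2609.27944.

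Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Jourdain, B. and J. Reygner (2013). Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. *Stochastic Partial Differential Equations: Analysis and Computations* 1; arXiv:1211.4818.

Li and Lin (2024). Work on quantile treatment effects under staggered adoption, cited here as described in Ciaccio (2025).

Santambrogio, F. (2015). *Optimal Transport for Applied Mathematicians*. Birkhäuser.

Schindl, K., J. Fry, F. Gunsilius and L. Wasserman (2026). Parallel trends as a spectrum. arXiv:2610.31978.

## Appendix A – Proofs

### Preliminary lemmas

The first lemma is classical (Cambanis et al., 1976; Santambrogio, 2015, Theorem 2.9).

**Lemma A.1.** *For integrable $Y,Z$ and convex $\varphi$,*

$$\int\varphi(q[Z]-q[Y])\le\mathbb E\varphi(Z-Y).$$

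*If $\varphi$ is strictly convex and the two sides are finite and equal, then $Y$ and $Z$ are comonotone. When $Y$ is continuously distributed with rank $V$, this means $Z=q[Z](V)$ almost surely.*

Taking $\varphi(x)=|x|$ shows that $T_t$ and $L_t$ are 1-Lipschitz in $L^1$.

**Lemma A.2.** *Let $(A,B)$ be an integrable, regular and mobile pair with ranks $(U,V)$. Let $g=Q-q[A]$ for some $Q\in\mathcal Q$. If $B$ and $B+g(U)$ are comonotone, then $g$ is constant.*

*Proof.* Set $h=q[B+g(U)]-q[B]$. Comonotonicity gives $g(U)=h(V)$ almost surely.

Let $D$ be the countable set of atoms of $g(U)$. By Fubini's theorem, the set $\{(u,v):g(u)=h(v)\notin D\}$ is Lebesgue-null. Since $(U,V)$ has a joint density, $g(U)=h(V)\in D$ almost surely. Hence $g$ and $h$ take countably many values outside null sets.

As a difference of monotone functions, $g$ is differentiable almost everywhere. Its derivative, where it exists, vanishes at every non-isolated point of a level set. Each level set has countably many isolated points, so $g'=0$ almost everywhere.

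By regularity, $q[A]$ is locally absolutely continuous. Therefore, for $u<v$,

$$Q(v)-Q(u)\ge\int_u^vQ'=\int_u^vq[A]'=q[A](v)-q[A](u).$$

So $g$ is nondecreasing. The same argument applies to $h$.

If $g$ is not constant, choose $c$ with $a=\mathbb P(g(U)\le c)\in(0,1)$. Up to null sets,

$$\{U\le a\}=\{g(U)\le c\}=\{h(V)\le c\}=\{V\le a\}.$$

This contradicts mobility. ∎

**Lemma A.3.** *Let $(U,Z)$ have a joint density, with $U$ uniform and $Z$ square integrable. Fix $\mu\in L^2(0,1)$ and $a\in(0,1)$. For $s\ge0$, let $Z_s=Z+s\mathbf 1\{U>a\}$, with rank $R_s$. Then $G(s)=\int\mu\,q[Z_s]$ is continuously differentiable on $[0,\infty)$, and*

$$G'(s)=\mathbb E\big[\mu(R_s)\mathbf 1\{U>a\}\big],\qquad \lim_{s\to\infty}G'(s)=\int_a^1\mu.$$

*Proof.* First let $\mu$ be continuous on $[0,1]$. Put

$$A(x)=\mathbb P(U\le a,Z\le x),\qquad B(x)=\mathbb P(U>a,Z\le x),\qquad b=B'.$$

The distribution function of $Z_s$ is $F_s(x)=A(x)+B(x-s)$. Since

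$$q[Z_s](v)-q[Z](v)=\int_{\mathbb R}\mathbf 1\{F_s(x)<v\le F_0(x)\}\,dx,$$

Fubini's theorem and the chain rule give

$$G(s)-G(0)=\int_{\mathbb R}\int_0^s\mu(F_\sigma(x))\,b(x-\sigma)\,d\sigma\,dx=\int_0^s\mathbb E\big[\mu(R_\sigma)\mathbf 1\{U>a\}\big]\,d\sigma.$$

On $\{U>a\}$ we have $R_\sigma=A(Z+\sigma)+B(Z)$. This is continuous in $\sigma$ and tends to $a+B(Z)$. The last integrand is therefore continuous, with limit $\int\mu(a+B(z))b(z)\,dz=\int_a^1\mu$.

For general $\mu$, approximate in $L^1$ by continuous functions. All conclusions pass to the limit, because $|G(s)-G(0)|\le s\|\mu\|_1$ and $\mathbb E|\mu(R_s)|=\|\mu\|_1$ for every $s$. ∎

### Identification and long differences

**Proof of Theorem 1.** Almost surely, $Y_t^r=Q_{t-1}(U_{t-1}^r)+\Delta_t^r$. By (1), $Q_t=T_tQ_{t-1}$. Since $P_{t-1}(U_{t-1})+\Delta_t=Y_t$, this is equivalent to (2).

For the converse, draw $Y_0^r$ from the given baseline. Recursively, given $U_{t-1}^r=v$, draw $\Delta_t^r$ from the law of $\Delta_t$ given $U_{t-1}=v$. That law has a density for almost every $v$. Hence $Y_t^r$ is continuously distributed and integrable, and the construction can continue. It satisfies (1). ∎

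**Proof of Theorem 2.** Suppose (ii) holds, and let $2\le t\le H$. The first condition says that $T_t$ acts on distributions by convolution with the law of $\Delta_t$. The second says that the same convolution takes $L_{t-1}Q$ to $L_tQ$. Since $L_1=T_1$, induction gives (i).

Now suppose (i) holds. The baselines in (i) include all increasing piecewise linear functions with finitely many pieces and positive slopes, so they are dense in $\mathcal Q$. By Theorem 1 and the Lipschitz property, $L_t=T_t\cdots T_1$ on all of $\mathcal Q$. Hence $L_t=T_tL_{t-1}$.

Fix $t\in\{2,\dots,H\}$ and abbreviate

$$U=U_0,\qquad V=U_{t-1},\qquad S=Y_{t-1}-Y_0,\qquad \Delta=\Delta_t.$$

For bounded $Q\in\mathcal Q$, let $Z_Q=Q(U)+S$, with rank $R_Q$. By Assumption 4, $(U,Z_Q)$ has a joint density. The identity $L_t=T_tL_{t-1}$ reads

$$Z_Q+\Delta\overset d=q[Z_Q](V)+\Delta.\tag{A.1}$$

Let $\mu_j(v)=\mathbb E[\Delta^j\mid V=v]$, which belongs to $L^p$ for every finite $p$. I show by induction that each $\mu_j$ is constant. This is true for $j=0$. Let $j\ge1$, suppose $\mu_0,\dots,\mu_{j-1}$ are constant, and write $\mu=\mu_j$.

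*Step 1: $\mu(U)$ is a function of $Z_Q$ for every bounded $Q\in\mathcal Q$.*

Taking moments of order $j+1$ in (A.1) gives

$$(j+1)\int\mu\,q[Z_Q]=\mathbb E(Z_Q+\Delta)^{j+1}-\mathbb E\Delta^{j+1}-\sum_{i<j}\binom{j+1}{i}\mu_i\,\mathbb EZ_Q^{j+1-i}.$$

Replace $Q$ by $Q+s\mathbf 1_{(a,1)}$ with $s\ge0$. The right-hand side is a polynomial in $s$. By Lemma A.3, its derivative has a finite limit as $s\to\infty$, so that derivative is constant. Equating its value at zero with its limit gives

$$\mathbb E\big[\mu(R_Q)\mathbf 1\{U>a\}\big]=\int_a^1\mu\qquad\text{for all }a\in(0,1).$$

Thus $\mathbb E[\mu(R_Q)\mid U]=\mu(U)$. Both $R_Q$ and $U$ are uniform, so

$$\mathbb E\big(\mu(R_Q)-\mu(U)\big)^2=2\int\mu^2-2\int\mu^2=0.$$

Hence $\mu(U)=\mu(R_Q)$ almost surely.

*Step 2: for an independent copy $(U',S')$ of $(U,S)$,*

$$\mathbb P\big(U<U',\ S>S',\ \mu(U)\ne\mu(U')\big)=0.\tag{A.2}$$

Suppose not. Then there are rationals $a,c$ and a set $E$, equal to $\{\mu\le c\}$ or $\{\mu>c\}$, such that

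$$\mathbb P(U\le a<U',\ U\in E,\ U'\notin E,\ S>S')>0.$$

Let $f_1$ and $f_2$ be the subdensities of $S$ on $\{U\le a,U\in E\}$ and $\{U>a,U\notin E\}$. The displayed probability equals

$$\int_0^\infty\!\!\int_{\mathbb R} f_1(x)f_2(x-s)\,dx\,ds.$$

So for some $s>0$, both $f_1$ and $f_2(\cdot-s)$ are positive on a common set of positive measure.

For $Q=s\mathbf 1_{(a,1)}$, these two functions are the subdensities of $Z_Q$ on the same two events. By Step 1, $\mathbf 1\{U\in E\}$ is a function of $Z_Q$, so they must be mutually singular. This contradiction proves (A.2).

*Step 3: $\mu$ is constant.*

Take a third independent copy $(U'',S'')$. On the event $\{U<U''<U',\,S>S'\}$, either $S>S''$ or $S''>S'$. In both cases, (A.2) gives $\mu(U'')=\mu(U)=\mu(U')$ almost surely. By Fubini's theorem, for almost every realization with $U<U'$ and $S>S'$, the function $\mu$ is constant on $(U,U')$.

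Fix $a\in(0,1)$. The events $\{U\le a<V\}$ and $\{V\le a<U\}$ have equal probability, which is positive by mobility. So, with positive probability, two independent paths satisfy $U<a<U'$ and $V>a\ge V'$. For such paths, $Y_0<Y_0'$ and $Y_{t-1}>Y_{t-1}'$, and hence $S>S'$.

It follows that $\mu$ is constant in a neighborhood of every $a$, and therefore on $(0,1)$. This completes the induction.

*Step 4: conclusion.*

For almost every $v$, the law of $\Delta$ given $V=v$ has the same moments as $\Delta$. The exponential moment condition ensures that these moments determine the law. Thus $\Delta\perp Y_{t-1}$.

Equation (A.1) now becomes $Z_Q+\Delta\overset d=Z_Q+\Delta^*$. For $Q=s\mathbf 1_{(a,1)}$, the left side has characteristic function

$$\mathbb E\big[e^{i\xi(S+\Delta)};U\le a\big]+e^{i\xi s}\,\mathbb E\big[e^{i\xi(S+\Delta)};U>a\big].$$

The right side has the same expression with $\Delta^*$ in place of $\Delta$. For $\xi\ne0$, equality for all $s\ge0$ forces the two coefficients to agree separately. As $a$ is arbitrary, $(U,S+\Delta)\overset d=(U,S+\Delta^*)$. This is the second condition in (ii).

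For a Markov process, $\Delta_t\perp Y_{t-1}$ is equivalent to $\Delta_t\perp(Y_0,\dots,Y_{t-1})$, which implies the second condition. ∎

**Proof of Proposition 1.** For $f$ on the segment, let $Z_f=f(U_0)+\Delta_1$. Write $\mu(v)=\mathbb E[\Delta_2\mid U_1=v]$. Expanding squares gives

$$\int(L_2f)^2-\int(T_2T_1f)^2=2\,\mathbb E[Z_f\Delta_2]-2\int\mu\,q[Z_f].\tag{A.3}$$

The first term on the right is affine in $f$. Let $w=\pm\mu$, with the sign chosen so that $w$ is strictly increasing. It suffices to show that $J(f)=\int w\,q[Z_f]$ is strictly convex on the segment, since (A.3) then has at most two zeros.

By Lemma A.1 with $\varphi(x)=x^2$, we have $J(f)\ge\mathbb E[w(R)Z_f]$ for every uniform $R$, with equality only if $Z_f$ is a function of $R$.

Let $f=\lambda f_1+(1-\lambda)f_2$, where $f_1\ne f_2$ lie on the segment and $\lambda\in(0,1)$. Let $R$ be the rank of $Z_f$. Then

$$J(f)=\lambda\,\mathbb E[w(R)Z_{f_1}]+(1-\lambda)\,\mathbb E[w(R)Z_{f_2}]\le\lambda J(f_1)+(1-\lambda)J(f_2).$$

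Equality would make $(f_1-f_2)(U_0)=Z_{f_1}-Z_{f_2}$ a function of $Z_f$. Because $(U_0,Z_f)$ has a positive density on $(0,1)\times\mathbb R$, the function $f_1-f_2$ would then be constant. This is excluded by assumption. ∎

**Proof of Theorem 3.** Let $X_t=Y_t+g_0(U_0)$ and $\tilde Q_t=q[X_t]=L_tQ_0$. The means of $\tilde Q_t$ and $Q_t$ agree, and $\tilde Q_1=Q_1$. Fix $t\ge2$ and suppose $\tilde Q_{t-1}$ is a mean-preserving spread of $Q_{t-1}$.

Let $\varphi(x)$ be $(x-c)_+$ or $x^2$. Write $V=U_{t-1}$ and

$$k(x,v)=\mathbb E[\varphi(x+\Delta_t)\mid V=v].$$

The function $k$ is convex in $x$. By mean reversion, its right derivative $k_x(x,v)$ is nonincreasing in $v$. By the Markov property, $\int\varphi(\tilde Q_t)=\mathbb Ek(X_{t-1},V)$.

Let $p(x)=\mathbb P(X_{t-1}\le x)$. Up to a null set, $\{\tilde Q_{t-1}(V)>x\}=\{V>p(x)\}$, and this event has the same probability as $\{X_{t-1}>x\}$. Writing differences of $k$ as integrals of $k_x$ gives

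$$\begin{aligned}
&\mathbb Ek(X_{t-1},V)-\mathbb Ek(\tilde Q_{t-1}(V),V)\\
&\quad=\int_{\{0<p(x)<1\}}\mathbb E\Big[\big(k_x(x,V)-k_x(x,p(x))\big)\big(\mathbf 1\{X_{t-1}>x\}-\mathbf 1\{V>p(x)\}\big)\Big]dx\ \ge0.
\end{aligned}\tag{A.4}$$

Square integrability justifies the exchange of integral and expectation. The inequality holds because both factors are nonpositive when $V>p(x)$ and nonnegative otherwise.

Next, let $w(v)=k_x(Q_{t-1}(v),v)$. Convexity and Theorem 1 give

$$\mathbb Ek(\tilde Q_{t-1}(V),V)\ge\int\varphi(Q_t)+\int w\,(\tilde Q_{t-1}-Q_{t-1}).$$

The last integral is zero for $t=2$. For $t\ge3$, (1) gives $w(v)=\mathbb E[\varphi'_+(Y_t^r)\mid U_{t-1}^r=v]$, which is nondecreasing by persistence. The induction hypothesis says that $\int_a^1(\tilde Q_{t-1}-Q_{t-1})\ge0$ for all $a$, with equality at $a=0$. Approximating $w$ in $L^2$ by nondecreasing step functions shows that the last integral is nonnegative.

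Thus $\int\varphi(\tilde Q_t)\ge\int\varphi(Q_t)$. The functions $(x-c)_+$, together with equality of means, establish the mean-preserving spread.

If the variances are equal, (A.4) is an equality for $\varphi(x)=x^2$. In that case $k_x(x,v)=2x+2\mathbb E[\Delta_t\mid V=v]$ is strictly decreasing in $v$. The two indicators must then agree almost surely for almost every $x$, so $X_{t-1}=\tilde Q_{t-1}(V)$. Hence $Y_{t-1}$ and $Y_{t-1}+g_0(U_0)$ are comonotone. Lemma A.2, applied to $(Y_0,Y_{t-1})$, shows that $g_0$ is constant. ∎

**Verification of Example 2.** Normalize $Y_t\sim N(0,1)$ and let $\sigma=\sqrt{1-\theta^2}$. Given $U_{t-1}=v$, the change $\Delta_t$ is normal with mean $-(1-\theta)\Phi^{-1}(v)$ and variance $\sigma^2$. So mean reversion holds. Persistence holds if $Q_{t-1}-(1-\theta)\Phi^{-1}$ is nondecreasing.

For $t\ge2$, $Y_{t-1}^r$ is distributed as $A+\sigma\varepsilon$, with $\varepsilon$ standard normal and independent of $A$. Let $f$ and $F$ be its density and distribution function. The function $I=\Phi'\circ\Phi^{-1}$ is concave, because $I''=-1/I$. Jensen's inequality gives

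$$f(x)=\sigma^{-1}\,\mathbb E\,I\big(\Phi((x-A)/\sigma)\big)\le\sigma^{-1}I(F(x)).$$

Hence $Q_{t-1}'\ge\sigma(\Phi^{-1})'$. The claim follows from $\sigma\ge1-\theta$. ∎

### Marginal distributions

**Proof of Theorem 4.** *Parts (a) and (b).* Apply Lemma A.1 to $Y=Y_t$ and $Z=Y_t+g_{t-1}(U_{t-1})$, and use (2). This gives (a). Equality in the setting of (b) makes $Y$ and $Z$ comonotone, so Lemma A.2 gives (b).

*Part (c).* The argument follows LaSalle's invariance principle. Let $\psi(x)=\sqrt{1+x^2}$, which is strictly convex and Lipschitz. By (a), $\int\psi(g_t)$ decreases to a finite limit $e$. Applying (a) to $(|x|-M)_+$ shows that the $g_t$ are uniformly integrable.

Let $t_k$ be the given subsequence. Realize the centered pairs as $(A_k,B_k)$ on one probability space, converging almost surely and in $L^1$ to a regular and mobile pair $(A,B)$. Since $A$ is continuously distributed, the distribution functions of $A_k$ converge uniformly. The rank $V_k$ of $A_k$ therefore converges almost surely to the rank $V$ of $A$.

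The functions $q[A_k]+g_{t_k-1}$ are nondecreasing and uniformly integrable. By Helly's theorem, a further subsequence converges almost everywhere, and hence in $L^1$, to some $Q\in\mathcal Q$. Thus $g_{t_k-1}\to g:=Q-q[A]$ in $L^1$.

For any continuous $f$ on $[0,1]$,

$$\mathbb E|g_{t_k-1}(V_k)-g(V)|\le\|g_{t_k-1}-g\|_1+2\|g-f\|_1+\mathbb E|f(V_k)-f(V)|.$$

Letting $k\to\infty$ and then $f\to g$ shows that $g_{t_k-1}(V_k)\to g(V)$ in $L^1$. Centering does not affect (2), so

$$g_{t_k}\to q[B+g(V)]-q[B]\quad\text{in }L^1.$$

Consequently,

$$\int\psi\big(q[B+g(V)]-q[B]\big)=e=\int\psi(g).$$

By Lemmas A.1 and A.2, $g$ is constant, and its value must be $\bar g$. Finally, $\|g_t-\bar g\|_1$ is nonincreasing by (a), so the whole sequence converges to zero.

*Part (d).* This adapts Doeblin's argument. The case $B=0$ follows from (a), so assume $B>0$. Let $Y=Y_t$, $W=g_{t-1}(U_{t-1})-\bar g$ and $I_t=[c,c+\ell]$. By (a), $|W|\le B$ and $\mathbb EW_+=\mathbb EW_-=\mathbb E|W|/2$.

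Define

$$p_+(x)=\mathbb P(Y\le x<Y+W),\qquad p_-(x)=\mathbb P(Y+W\le x<Y).$$

Then $F_Y-F_{Y+W}=p_+-p_-$ and $\int_{\mathbb R}(p_++p_-)=\mathbb E|W|$. The $L^1$ distance between quantile functions equals that between distribution functions, so

$$\|g_t-\bar g\|_1=\mathbb E|W|-2\int_{\mathbb R}\min(p_+,p_-).$$

For $x\in I_t$, the lower bound on the law of $(U_{t-1},Y_t)$ gives

$$p_+(x)\ge\frac\kappa\ell\,\mathbb E\min(W_+,x-c)\ge\frac{\kappa\,\mathbb E|W|}{2\ell}\min\Big(1,\frac{x-c}B\Big).$$

The same bound holds for $p_-$, with $c+\ell-x$ in place of $x-c$. Hence

$$2\int_{\mathbb R}\min(p_+,p_-)\ge\kappa\,\mathbb E|W|\cdot\frac2\ell\int_0^{\ell/2}\min(1,x/B)\,dx.$$

The last factor equals $1-B/\ell$ if $B\le\ell/2$, and $\ell/(4B)$ otherwise. In both cases it is at least $\ell/(\ell+4B)$. Since $\mathbb E|W|=\|g_{t-1}-\bar g\|_1$, iteration proves the claim. ∎

**Proof of Corollary 1.** Part (a) is Theorem 4(b) with $\varphi(x)=\sqrt{1+x^2}$.

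In part (b), Assumption 2 and the continuity conditions hold automatically. Let $U$ be the within-group rank of $\eta+u_0$. By (1), Assumption 3 holds exactly when $(U,u_1-u_0)$ has the same law in both groups. This is the case if the laws of $\eta$ are translates.

Conversely, suppose that law is common. Its characteristic function is

$$\mathbb Ee^{i\xi u_1}\cdot\mathbb Ee^{i(\zeta U-\xi u_0)}.$$

Dividing by the first factor on a dense set of $\xi$ and using continuity shows that $(U,u_0)$ has the same law in both groups.

Let $u_0'$ be an independent copy of $u_0$. The auxiliary panel $(\eta+u_0,\eta+u_0')$ then satisfies (1). It is stationary in each group. It also has a positive joint density on $\mathbb R^2$, so it is regular and mobile. By (a), the group distributions of $\eta+u_0$ are translates. Dividing by the characteristic function of $u_0$ gives the same conclusion for $\eta$. ∎

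**Proof of Corollary 2.** By Theorem 4(c), $g_t\to\bar g$ in $L^1$. Theorem 4(a), applied to $(x^2-M)_+$, shows that the $g_t^2$ are uniformly integrable. The convergence therefore holds in $L^2$, and the variance of $Q_t$ tends to $\operatorname{Var}Y_0$.

The variance of $L_tQ_0$ is

$$\operatorname{Var}Y_0+\int(g_0-\bar g)^2+2\operatorname{Cov}\big(Y_t,g_0(U_0)\big).$$

The covariance tends to zero by mixing. ∎

### Estimation

**Proof of Theorem 5.** I use the following bound repeatedly. If $Z$ is supported in an interval of length $d$, its empirical quantile function $\hat q$ from $n$ i.i.d. draws satisfies

$$\mathbb E\|\hat q-q[Z]\|_1=\int_{\mathbb R}\mathbb E|\hat F(x)-F(x)|\,dx\le\frac d{2\sqrt n}.\tag{A.5}$$

Let $\hat P_t$ be the never-treated empirical quantile function, and set $\hat g_t=\hat Q_t-\hat P_t$. For $f\in L^1$, define

$$\mathcal S_tf=q[Y_t+f(U_{t-1})]-P_t.$$

Let $\hat{\mathcal S}_tf$ be the empirical quantile function of $Y_{it}+\Pi f(R_{i,t-1})$, minus $\hat P_t$. Then $g_t=\mathcal S_tg_{t-1}$. Since $\Pi\hat P_{t-1}(R_{i,t-1})=Y_{i,t-1}$, we also have $\hat g_t=\hat{\mathcal S}_t\hat g_{t-1}$.

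Both maps are 1-Lipschitz in $L^1$ and fix constants. With $\epsilon_t=\|\hat{\mathcal S}_tg_{t-1}-\mathcal S_tg_{t-1}\|_1$, it follows that

$$\|\hat g_t-g_t\|_1\le\|\hat g_{t-1}-g_{t-1}\|_1+\epsilon_t,\qquad \epsilon_t\le2\|g_{t-1}-\bar g\|_1.\tag{A.6}$$

The range of $g_0$ has length at most $2K$. By Theorem 4(a), so does the essential range of every $g_t$. Each $Q_t$ therefore has range of length at most $3K$.

For nondecreasing $f$, the average

$$\frac1n\sum_i\big|\Pi f(R_{i,t-1})-f(U_{i,t-1})\big|$$

is at most the $L^1$ distance between $f$ and the empirical quantile function of the $f(U_{i,t-1})$. Apply this and (A.5) to $f=Q_{t-1}$ and $f=P_{t-1}$. Replacing $\Pi g_{t-1}(R_{i,t-1})$ by $g_{t-1}(U_{i,t-1})$ thus changes $\hat{\mathcal S}_tg_{t-1}$ by at most $2K/\sqrt n$ in expected $L^1$ norm.

After this replacement, the observations $Y_{it}+g_{t-1}(U_{i,t-1})$ are i.i.d. with quantile function $Q_t$. Applying (A.5) to them and to the $Y_{it}$ contributes a further $2K/\sqrt n$. Hence $\mathbb E\epsilon_t\le4K/\sqrt n$.

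Summing (A.6), and applying (A.5) to $\hat Q_0$, $\hat P_0$ and $\hat P_t$, gives

$$\mathbb E\|\hat Q_t-Q_t\|_1\le\frac K{2\sqrt m}+\frac K{\sqrt n}+\sum_{s=0}^{t-1}\min\Big\{\frac{4K}{\sqrt n},\ 2\|g_s-\bar g\|_1\Big\}.$$

This proves the first bound.

For the second, $B\le2K$ and $\|g_0-\bar g\|_1\le K$. Theorem 4(d) therefore gives $\|g_s-\bar g\|_1\le K(1-\gamma)^s$. Split the sum at $N=\lceil(\log n)/(2\gamma)\rceil$. It is at most

$$\frac{4KN}{\sqrt n}+\frac{2Ke^{-\gamma N}}\gamma\le\frac K{\sqrt n}\cdot\frac{6+2\log n}\gamma,$$

which does not depend on $t$. ∎
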